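# Lower Bounds for Incomplete Projection Methods on Inconsistent Systems: Unequal Weights Square the Logarithm in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms ALACCIM and ALACCAV of Scolnik, Echebest, Guardarucci and Vacchino solve least squares problems by restarting a weighted simultaneous projection method at every major iteration. We bound the total number of sweeps they need, in exact arithmetic, for matrices with normalized rows and singular values in $[\sigma,L]$, where $L\ge3$.

Suppose that the weights may differ by a factor $w>1$, and that $\sigma$ is small in terms of $w$ and the acceptance tolerance. As $\varepsilon\to0$, the worst-case number of sweeps for reaching accuracy $\varepsilon$ is
$$(1+O(\sigma))\,\frac{\ln^2(1/\varepsilon)}{2\delta\sigma^2},\qquad \delta=\ln\frac{\sqrt{w(1+L^2)}+1}{\sqrt{w(1+L^2)}-1}.$$
ALACCAV attains this count, and no restarted Krylov inner solver with the same weights improves it beyond the factor $1+O(\sigma)$. The examples have $O(\ln(1/\varepsilon))$ equations, and their weights are those given by the component averaging formula.

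A change of the inner starting point removes the square. With equal weights, small $\sigma$ and a fixed tolerance, the best restarted Krylov solver needs $\Theta(L\sigma^{-2}\ln(1/\varepsilon))$ sweeps in the worst case. This is of order $1/\sigma$ times the bound for conjugate gradients on the normal equations.

**Key words.** Projected Aggregation Methods, Incomplete Projections, Inconsistent System, Lower Bounds.

## 1 Introduction

Discretized problems of image reconstruction lead to large systems
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m>n, \tag{1.1}$$
which usually have no solution. Projection methods are attractive for them because their basic operation, a *sweep* through the equations, costs one product with $A$ and one with $A^T$ and is easily done in parallel.

Scolnik, Echebest, Guardarucci and Vacchino [11] minimize $\|Ax-b\|$ by alternating between the sets $\{(x,r):Ax-r=b\}$ and $\{(x,0)\}$. The projection onto the first set is incomplete. It is computed by the accelerated method ACCIM, with row weights $w_i$, and is stopped by a relative acceptance condition. The resulting algorithm is ALACCIM. With the component averaging (CAV) weights of Censor, Gordon and Gordon [3], it is called ALACCAV. Convergence is proved in [11], and extensions to oblique projections and rank-deficient matrices appear in [9, 10]. The experiments of [11] report a few sweeps per major iteration, but the theory there gives no count of sweeps.

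For general matrix–vector algorithms, the worst-case cost has order $(L/\sigma)\ln(1/\varepsilon)$ when the singular values lie in $[\sigma,L]$. The lower bound, even for randomized algorithms, is due to Dereziński, Epperly and Meyer [5]; see also Shamir [12]. Conjugate gradients on the normal equations (CGLS) attain it. We know of no stronger lower bound for the scheme of [11].

In this paper we determine how far that scheme can be improved by changing its inner solver. We allow any solver that starts afresh at each major iteration and stays in the Krylov space generated by the weighted sweeps. The rows are normalized, $L\ge3$, and $\sigma$ is below an explicit threshold.

* If the weights may differ by any fixed factor $w>1$, every such solver needs order $\sqrt w\,L\sigma^{-2}\ln^2(1/\varepsilon)$ sweeps in the worst case, as $\varepsilon\to0$. ALACCAV attains the leading constant up to a factor $1+O(\sigma)$ (Theorem 1). Thus, uniformly in the dimension, its error after $N$ sweeps decays only like $e^{-c\sqrt N}$. The unaccelerated Cimmino method converges linearly on the same class.
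* If the weights are equal, the optimal worst-case order for a fixed tolerance is $L\sigma^{-2}\ln(1/\varepsilon)$ (Theorem 2). The lower bound holds even if the solver knows the system and distributes its sweeps freely among the major iterations.

The mechanism behind the first result has a known counterpart in inexact inverse iteration. There, preconditioning destroys the advantage of a right-hand side that is nearly an eigenvector. See Simoncini and Eldén [13], Berns-Müller, Graham and Spence [1], and Freitag and Spence [6], who give upper estimates for the inner iterations and propose remedies. Our modified start is in the spirit of those remedies. What we add is a lower bound for all Krylov inner solvers, realized by the CAV weights, with a matching constant.

The paper is organized as follows. Section 2 describes the scheme and estimates the rate of its major iterations. Section 3 treats unequal weights and Section 4 equal weights. Section 5 contains comparisons and conclusions.

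## 2 The incomplete alternating projections scheme

Norms are Euclidean, arithmetic is exact, and $A$ has rank $n$ and rows of norm one. Let $x^*$ be the least squares solution, and put
$$r^k=Ax^k-b,\qquad r^*=Ax^*-b,\qquad u^k=r^k-r^*=A(x^k-x^*).$$
We also write
$$B=AA^T,\qquad M=I+B,\qquad R=I-M^{-1}.$$
Then $0\preceq R\preceq I$, $Mr^*=r^*$ and $r^*\perp u^k$. We fix a tolerance $0<\gamma<1$ and put $\eta=1-\gamma$.

Let $\mathcal P=\{(x,r):Ax-r=b\}$, $p^k=(x^k,r^k)$ and $q^k=(x^k,0)$. An inner iteration started at $q^k$ moves along combinations of the rows of $[A,-I]$. Its iterates therefore have the form
$$\breve p=(x^k-A^Tv,\;v),\qquad\text{with residual}\quad s=r^k-Mv. \tag{2.1}$$
The projection $p_{min}$ of $q^k$ onto $\mathcal P$ corresponds to $s=0$. By the theorem of Pythagoras,
$$\|\breve p-p_{min}\|^2=\langle s,M^{-1}s\rangle,\qquad \|p^k-p_{min}\|^2=\langle u^k,Ru^k\rangle=:D_k,$$
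and $\|\breve p-p^k\|^2$ is the sum of these two numbers. The acceptance condition $\|s\|^2\le\gamma\|\breve p-p^k\|^2$ of [11, (3.11)] is therefore
$$\eta\|s\|^2+\gamma\langle s,Rs\rangle\le\gamma D_k. \tag{2.2}$$

**Algorithm 1**

* **Initialization:** Given $x^0$, set $k\leftarrow0$.
* **Iterative Step:** Find $v$ such that $s=r^k-Mv$ satisfies (2.2). Define $x^{k+1}=x^k-A^Tv$ and set $k\leftarrow k+1$.

Condition (2.2) holds whenever $\|s\|^2\le\gamma D_k$. Conversely, every accepted step satisfies
$$\|s\|^2\le D_k/\eta,\qquad \langle s,Rs\rangle\le\gamma D_k,\qquad u^{k+1}=M^{-1}u^k+Rs. \tag{2.3}$$

Let $W=\operatorname{diag}(w_i)$ be the positive matrix of weights.

**Definition 1** *A run of Algorithm 1 is* admissible *for $W$ if, at each major iteration $k$, the accepted residual is*
$$s=\pi_k(MW)\,r^k,\qquad \pi_k(0)=1,\quad \deg\pi_k\le d_k.$$
*That iteration is charged $d_k$ sweeps. The polynomials may depend in any way on the system and on the past.*

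This covers $d_k$ sweeps of the Cimmino, CAV or ACCIM type with weights $W$, started at $q^k$. Arbitrary relaxations and arbitrary combinations of the inner directions are allowed. Multiplying $W$ by a positive constant changes nothing.

If column $j$ of $A$ has $c_j$ nonzero entries, the CAV weights of the augmented matrix $[A,-I]$ are
$$w_i=\Big(1+\sum_jc_ja_{ij}^2\Big)^{-1}. \tag{2.4}$$

**Definition 2** *Let $\mathcal C(\sigma,L,w)$ consist of the systems (1.1), with any $x^0$, whose singular values lie in $[\sigma,L]$ and whose weights (2.4) satisfy $\max w_i\le w\min w_i$. A major iterate has* accuracy $\varepsilon$ *if $\|u^k\|\le\varepsilon\|r^0\|$.*

*We denote by $N(\varepsilon)$ the supremum over this class of the number of sweeps that ALACCAV needs for reaching accuracy $\varepsilon$. We denote by $N_*(\varepsilon)$ the supremum of the number needed by the best run admissible for the weights (2.4).*

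Throughout we assume $L\ge3$, and we put
$$\kappa=w(1+L^2),\qquad \delta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \ell=\ln(1/\varepsilon).$$

### 2.1 Properties of ACCIM

**Lemma 1** *Let $\|A\|\le L$ and $I\preceq W\preceq wI$. Start ACCIM at a point (2.1) with residual $s_0$. After $j$ sweeps its residual $s_j$ minimizes $\langle s,M^{-1}s\rangle$ among all $s=\pi(MW)s_0$ with $\pi(0)=1$ and $\deg\pi\le j$. Consequently*
$$\|s_j\|^2\le(1+L^2)\langle s_j,M^{-1}s_j\rangle\le4(1+L^2)e^{-2j\delta}\langle s_0,M^{-1}s_0\rangle. \tag{2.5}$$

*Proof.* ACCIM orthogonalizes the weighted sum of the projection directions against the previous direction. It then takes the step that minimizes the distance to the solution. These are the recurrences of Craig's method [4] for the matrix $W^{1/2}[A,-I]$. That method is the conjugate gradient method for $Mv=r^k$ with preconditioner $W$, which has the stated minimizing property. The spectrum of $M^{1/2}WM^{1/2}$ lies in $[1,\kappa]$, so (2.5) is the usual Chebyshev estimate [2, Chapter 7]. □

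In particular, the run of ALACCAV is admissible, and $N_*\le N$.

### 2.2 Properties of the major iterates

The next two lemmas hold for every run of Algorithm 1. Together they show that, for small $\sigma$, the worst-case rate of the major iterations is $\sigma^2(1+O(\sigma))$, whatever inner solver is used.

**Lemma 2** *Suppose that the singular values of $A$ are at least $\sigma$, where $0<\sigma\le1/4$. Put $\alpha=\sigma^2/(1+8\sigma/\eta^2)$. Then*

*(i) $D_k\ge\sigma^2\|u^k\|^2/2$ and $\|u^{k+1}\|^2\le\|u^k\|^2-\eta D_k$.*

*(ii) $\|u^l\|\le\sigma^{-1/2}e^{-\alpha(l-k)}\|u^k\|$ for all $l\ge k$.*

*Proof.* The first inequality holds because $u^k$ lies in the range of $A$. In an eigenbasis of $B$, each coordinate of $M^{-1}u^k+Rs$ is a convex combination of the corresponding coordinates of $u^k$ and $s$. Hence
$$\|u^{k+1}\|^2\le\langle u^k,M^{-1}u^k\rangle+\langle s,Rs\rangle\le\|u^k\|^2-D_k+\gamma D_k,$$
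which proves (i).

For (ii), write $y=x^k-x^*$, $u=u^k$ and $D=D_k$. Then
$$x^{k+1}-x^*=(I+A^TA)^{-1}y+A^TM^{-1}s.$$
We estimate the three terms in its squared norm. Since $M^{-2}\succeq I-2R$,
$$\|(I+A^TA)^{-1}y\|^2=\|y\|^2-\langle u,(2I+B)M^{-2}u\rangle\le\|y\|^2-2\|u\|^2+4D.$$
By (2.3), the cross term satisfies
$$2\langle M^{-1}u,M^{-1}s\rangle\le\sigma\|u\|^2+D/(\eta\sigma).$$
The last term is $\|A^TM^{-1}s\|^2\le\langle s,Rs\rangle\le D$. Adding, we get
$$\|x^{k+1}-x^*\|^2\le\|y\|^2-(2-\sigma)\|u\|^2+6D/(\eta\sigma).$$

Define $V_k=\|x^k-x^*\|^2+6\|u^k\|^2/(\eta^2\sigma)$. By (i), $V_{k+1}\le V_k-(2-\sigma)\|u^k\|^2$. Moreover,
$$\frac{6}{\eta^2\sigma}\|u^k\|^2\le V_k\le\frac{1+6\sigma/\eta^2}{\sigma^2}\|u^k\|^2.$$
For $\sigma\le1/4$ we have $(1-\sigma/2)(1+8\sigma/\eta^2)\ge1+6\sigma/\eta^2$. Therefore $V_{k+1}\le e^{-2\alpha}V_k$. The ratio of the two constants in the last display is $1+\eta^2/(6\sigma)\le1/\sigma$, and (ii) follows. □

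**Lemma 3** *Let $0<\beta\le\eta/2$ and $0<\sigma\le\beta/2$. Put $\bar\alpha=\sigma^2(1+2\sigma/\beta)$. Suppose that $Be=\sigma^2e$ with $\|e\|=1$, and that every other positive eigenvalue $t$ of $B$ satisfies $t/(1+t)\ge\beta/\eta$. Write $u^k=a_ke+z^k$ with $z^k\perp e$. If $a_0=1$ and $\|z^0\|^2\le2\sigma^2/\beta$, then for all $k$:*

*(i) $e^{-\bar\alpha k}\le a_k\le1$.*

*(ii) $\|z^k\|^2\le(2\sigma^2/\beta)\,a_k^2$.*

*(iii) The residual accepted at iteration $k$ satisfies $\|s\|^2\le3/8$.*

*Proof.* Assume (i) and (ii) for $k$. Then
$$D_k\le\sigma^2a_k^2+\|z^k\|^2\le3\sigma^2a_k^2/\beta.$$
By (2.3), $\|s\|^2\le\frac32(\sigma/\beta)^2a_k^2$, which gives (iii). It also gives
$$|\langle s,e\rangle|\le\tfrac54(\sigma/\beta)a_k\le\tfrac58a_k.$$
Now $a_{k+1}=(a_k+\sigma^2\langle s,e\rangle)/(1+\sigma^2)$ and $\sigma\le1/4$. It follows that
$$a_k\ge a_{k+1}\ge a_k\,\frac{1-\frac54\sigma^3/\beta}{1+\sigma^2}\ge e^{-\bar\alpha}a_k.$$
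This proves (i) for $k+1$. Since $\bar\alpha\le2\sigma^2$, we also have
$$a_{k+1}^2\ge(1-4\sigma^2)a_k^2\ge(1-\beta/2)a_k^2.$$

The convexity argument of Lemma 2, applied orthogonally to $e$, gives
$$\|z^{k+1}\|^2\le\|z^k\|^2-\langle z^k,Rz^k\rangle+\gamma\big(\sigma^2a_k^2+\langle z^k,Rz^k\rangle\big)\le(1-\beta)\|z^k\|^2+\sigma^2a_k^2.$$
By (ii), the right-hand side is at most $(2\sigma^2/\beta)(1-\beta/2)a_k^2\le(2\sigma^2/\beta)a_{k+1}^2$. □

## 3 Unequal weights

In the inconsistent case the right-hand side of (2.2) tends to zero, while the initial inner residual $r^k$ tends to $r^*\ne0$. Each major iteration must therefore eliminate $r^*$ again, to increasing accuracy. With equal weights one linear factor does this, because $Mr^*=r^*$. With unequal weights, $r^*$ can be spread over the whole spectrum of $MW$.

**Remark 1** Fix any inconsistent system, and let $\nu^*$ be the dimension of the span of the vectors $(MW)^jr^*$, $j\ge0$. Then every admissible run has $d_k\ge\nu^*$ for all large $k$.

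Indeed, the first $\nu^*$ of these vectors are independent, and they remain so when $r^*$ is slightly perturbed. Hence $\|\pi(MW)r\|$ is bounded away from zero for $r$ near $r^*$, $\pi(0)=1$ and $\deg\pi<\nu^*$. On the other hand, the accepted residuals tend to zero.

Furthermore, $\nu^*=1$ exactly when $Wr^*$ is parallel to $r^*$. The one-sweep termination described in [11, Remark 6] thus needs this condition.

### 3.1 Blocks with prescribed weights

The weights (2.4) are determined by the matrix, so they cannot simply be chosen. The following construction controls them exactly. Put $\Omega=2L^2+4$, and let $h$ be the smallest power of two with $h\ge8w\Omega$. Let $f_1,f_2\in\mathbb R^{2h}$ be the normalized indicator vectors of the first and the last $h$ coordinates.

**Lemma 4** *Let $0<t\le L^2$, $0<\theta<\pi/2$ and $\omega_1,\omega_2\in[1,w]$. There is a matrix with $2h$ rows of norm one and fewer than $2h$ columns, mutually orthogonal, such that:*

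*(i) The first column is $\sqrt t\,g$, where $g=f_1\cos\theta+f_2\sin\theta$.*

*(ii) The other columns are orthogonal to $f_1$ and $f_2$, and their squared norms lie in $[1,2]$.*

*(iii) The weights (2.4) equal $\omega_i/(w\Omega)$ on the $i$-th half of the rows.*

*Proof.* We treat each half separately. Let $\chi$ be the common entry of the first column on the $i$-th half, so that $\chi^2\le L^2/h$. Define $X$ by
$$3+2(h-1)\chi^2+(1-2/h)X=w\Omega/\omega_i.$$
Then $1\le X\le2w\Omega\le h/4$. Put $t'=2(1-\chi^2-X/h)$, which lies in $[1,2]$.

Split the $h$ rows of this half into pairs, and add two kinds of columns supported on it.

* For each pair, add a column with entries $\pm\sqrt{t'/2}$ of opposite signs on that pair.
* Add $q=\lfloor X\rfloor$ columns with entries $\pm\sqrt{X/(qh)}$, constant on each pair. Take their signs from distinct nonconstant columns of the Sylvester–Hadamard matrix of order $h/2$. This is possible because $q\le h/2-1$.

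The added columns are mutually orthogonal and have zero sum. Their squared norms are $t'$ and $X/q$, both in $[1,2]$. The squared norm of each row is $\chi^2+t'/2+X/h=1$.

The three kinds of columns have $2h$, $2$ and $h$ nonzero entries, respectively. The reciprocal of the weight (2.4) is therefore
$$1+2h\chi^2+t'+X=w\Omega/\omega_i.$$
Finally, the total number of columns is at most $1+3h/2<2h$. □

Our examples are block diagonal matrices built from these blocks. We multiply all their weights by $w\Omega$. In each block the plane spanned by $f_1,f_2$ is invariant under $M$ and $W$, and on it
$$M=I+t\,gg^T,\qquad W=\operatorname{diag}(\omega_1,\omega_2).$$
The unit vector $g^\perp=-f_1\sin\theta+f_2\cos\theta$ lies in the null space of $A^T$.

**Lemma 5** *Let $w>1$, $\rho=\min\{\sqrt w,2\}$, and let $J\subset(1,\kappa)$ be a compact interval. There is $c>0$ with the following property. For every $\lambda\in J$ there is a block with $t\in[\rho-1,L^2]$ in whose plane $H=W^{1/2}MW^{1/2}$ has a unit eigenvector $\psi$ with*
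$$H\psi=\lambda\psi,\qquad |\langle\psi,W^{1/2}g^\perp\rangle|\ge c.$$

*Proof.* Take $(\omega_1,\omega_2)=(\rho a,a)$, with $a\in[1,w/\rho]$ and $t\in[\rho-1,L^2]$. The two eigenvalues of $H$ in the plane depend continuously on $(a,t,\theta)$ for $\theta\in[0,\pi/2]$. At $\theta=0$ they are $a$ and $\rho a(1+t)$. At $\theta=\pi/2$ they are $\rho a$ and $a(1+t)$. So the smaller one takes the values $1$ and $w$, and the larger one takes the values $\rho$ and $\kappa$.

Now restrict $\theta$ to $[\theta_0,\pi/2-\theta_0]$. The parameter set is compact and connected. As $\theta_0\to0$, the ranges of the two eigenvalues contain intervals that tend to $[1,w]$ and $[\rho,\kappa]$. Since $\rho<w$, they cover $J$ for some $\theta_0>0$.

On this parameter set, $W^{1/2}g^\perp$ is never an eigenvector of $H$. Otherwise $MWg^\perp=\lambda g^\perp$, and so $Wg^\perp=\lambda g^\perp$. This is impossible when $\omega_1\ne\omega_2$ and $0<\theta<\pi/2$. Thus the two eigenvalues are distinct, and $W^{1/2}g^\perp$ has a nonzero component along each eigenvector. Continuity and compactness give $c$. □

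### 3.2 The number of sweeps

**Theorem 1** *Let $w>1$, $L\ge3$, $0<\gamma<1$, and*
$$\beta=\eta\min\{1-w^{-1/2},\,1/2\},\qquad 0<\sigma\le\beta/2.$$
*Put $\alpha=\sigma^2/(1+8\sigma/\eta^2)$ and $\bar\alpha=\sigma^2(1+2\sigma/\beta)$. On the class $\mathcal C(\sigma,L,w)$,*
$$\frac{\alpha}{2\delta\bar\alpha^2}\le\liminf_{\varepsilon\to0}\frac{N_*(\varepsilon)}{\ln^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln^2(1/\varepsilon)}\le\frac1{2\delta\alpha}. \tag{3.1}$$
*Both ends equal $(1+O(\sigma))/(2\delta\sigma^2)$, with an implied constant that depends only on $\gamma$ and $w$. The lower bound is realized by inconsistent systems with at most $2h(\ell/\delta+2)$ equations.*

*Proof.* Below, $C$ denotes nonnegative constants that do not depend on $\varepsilon$, on the system or on the run. Let $K$ be the first index with accuracy $\varepsilon$.

*Upper bound.* For $k<K$ put $\xi_k=\ln(\|r^0\|/\|u^k\|)$, so that $0\le\xi_k<\ell$. By Lemma 2(i) we have $\|r^k\|\le\|r^0\|$, and a residual is accepted once $\|s\|^2\le\gamma\sigma^2\|u^k\|^2/2$. Hence (2.5) gives
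$$d_k\le\xi_k/\delta+C.$$

Put $\ell'=\ell+\frac12\ln(1/\sigma)$. Lemma 2(ii), with $l=K-1$, gives
$$0\le\xi_k\le\ell'-\alpha(K-1-k).$$
Therefore $K\le1+\ell'/\alpha$ and $\sum_{k<K}\xi_k\le\ell'^2/(2\alpha)+\ell'$. It follows that
$$\sum_{k<K}d_k\le\frac{\ell^2}{2\delta\alpha}+O(\ell).$$

*The example.* Fix an interval $J=[\lambda_-,\lambda_+]\subset(1,\kappa)$, and put
$$\delta'=\ln\frac{\sqrt{\lambda_+/\lambda_-}+1}{\sqrt{\lambda_+/\lambda_-}-1}>\delta,\qquad \nu=\lceil\ell/\delta'\rceil.$$
Let $\lambda_1,\dots,\lambda_\nu$ be the zeros of the Chebyshev polynomial of degree $\nu$ for $J$. For each $\lambda_i$ take the block of Lemma 5, with vectors $\psi_i$ and $g_i^\perp$. Add one more block with $t=\sigma^2$, $\theta=\pi/4$ and $\omega_1=\omega_2=1$, and call its vector $g$ by the name $e$.

Let $A$ be the direct sum of these $\nu+1$ blocks, and put
$$x^0=0,\qquad b=-e-\nu^{-1/2}\sum_{i=1}^\nu g_i^\perp.$$
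Then $r^*=\nu^{-1/2}\sum_ig_i^\perp$, $u^0=e$ and $\|r^0\|=\sqrt2$.

Apart from $\sigma^2$, the positive eigenvalues of $B$ lie in $[\rho-1,L^2]$. Also $1-1/\rho=\beta/\eta$ and $\rho-1>\sigma^2$. So the system belongs to $\mathcal C(\sigma,L,w)$, and Lemma 3 applies. Every run that reaches accuracy $\varepsilon$ therefore has
$$K\ge K_0:=(\ell-\tfrac12\ln2)/\bar\alpha. \tag{3.2}$$

*The cost of one major iteration.* We first estimate polynomials on the nodes $\lambda_i$. Let $\pi(0)=1$ and $\deg\pi\le d<\nu$. Expand $\pi$ in the Chebyshev polynomials for $J$, with coefficients $\mu_0,\dots,\mu_d$. Discrete orthogonality gives
$$\frac1\nu\sum_i\pi(\lambda_i)^2\ge\frac12\sum_j\mu_j^2.$$
At the origin,
$$1\le\sum_j|\mu_j|\cosh(j\delta')\le\sqrt\nu\,e^{d\delta'}\Big(\sum_j\mu_j^2\Big)^{1/2}.$$
Consequently
$$\frac1\nu\sum_i\pi(\lambda_i)^2\ge\frac{e^{-2d\delta'}}{2\nu}. \tag{3.3}$$

Now consider any admissible run. By Lemma 2(ii), $\|u^k\|\le\sigma^{-1/2}e^{-\alpha k}$. Hence there is $k_0\le C(1+\ln\nu)$ such that, for $k\ge k_0$ and all $i$,
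$$|\langle\psi_i,W^{1/2}r^k\rangle|\ge\frac c{\sqrt\nu}-\sqrt w\,\|u^k\|\ge\frac c{2\sqrt\nu}.$$
The accepted residual satisfies $W^{1/2}s=\pi_k(H)W^{1/2}r^k$, and the vectors $\psi_i$ are orthonormal. If $k\ge k_0$ and $d_k<\nu$, then (3.3) and (2.3) give
$$\frac{c^2e^{-2d_k\delta'}}{8w\nu}\le\|s\|^2\le\frac{\|u^k\|^2}{\eta}\le\frac{e^{-2\alpha k}}{\eta\sigma}.$$
That is,
$$d_k\ge\frac{\alpha k-\frac12\ln\nu-C}{\delta'}. \tag{3.4}$$
For $k<K_0$ the right-hand side is at most $\ell/\delta'\le\nu$. So (3.4) also holds for these $k$ when $d_k\ge\nu$.

*Summation.* By (3.2), we may sum (3.4) over $k_0\le k<K_0$. This yields
$$N_*(\varepsilon)\ge\frac{\alpha K_0^2}{2\delta'}-O(\ell\ln\ell)=\frac{\alpha\,\ell^2}{2\delta'\bar\alpha^2}-O(\ell\ln\ell).$$
We let $\varepsilon\to0$, and then let $J$ increase to $(1,\kappa)$, so that $\delta'\to\delta$. This proves (3.1). □

**Remark 2** The upper bound uses only the ratio of the weights, so it holds for ALACCIM with any weights of ratio at most $w$. The lower bound persists if the weights are computed from $A$ alone, that is, without the term $1$ in (2.4). It suffices to replace $3$ by $2$ in the definition of $X$.

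**Remark 3** On a fixed system ACCIM terminates within $m$ sweeps. Any law of order $\ell^2$ therefore requires $m$ to grow at least like $\ell$. Our examples have this minimal order of growth, and the size of their blocks does not depend on $\varepsilon$.

### 3.3 A modified start

The square disappears if the inner solver may take one step outside the weighted Krylov space.

**Proposition 1** *Let the singular values lie in $[\sigma,L]$, with $\sigma\le1/4$, and let the weights have ratio at most $w$. At each major iteration start ACCIM at $(x^k-A^Tr^k,\,r^k)$, and test $\|s\|^2\le\gamma\|\breve p-p^k\|^2$ directly. Then accuracy $\varepsilon$ is reached within*
$$\Big\lceil\frac{4\ell}{\eta\sigma^2}\Big\rceil\left(1+\Big\lceil\frac1\delta\ln\frac{2(1+L^2)}{\sqrt\gamma}\Big\rceil\right)$$
*sweeps. With equal weights, the same bound holds for the unmodified ALACCIM.*

*Proof.* The starting point corresponds to $v=r^k$ and costs one sweep. Its residual is $s_0=-Bu^k$, so $\langle s_0,M^{-1}s_0\rangle\le L^2D_k$. By (2.5),
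$$\|s_j\|^2\le4(1+L^2)^2e^{-2j\delta}D_k.$$
This bounds the number of sweeps per major iteration. Lemma 2(i) gives $\|u^k\|\le e^{-\eta\sigma^2k/4}\|u^0\|$, which bounds the number of major iterations.

If $W=I$, the modified iterates lie in the spaces over which the unmodified ACCIM minimizes $\langle s,M^{-1}s\rangle$. The same estimate therefore applies to it. □

## 4 Equal weights

When $W=I$, an admissible step has $s=P_k(B)r^k$, where $P_k(t)=\pi_k(1+t)$ and $P_k(-1)=1$. By (2.3),
$$r^{k+1}=\varphi_k(B)r^k,\qquad \varphi_k(t)=\frac{1+tP_k(t)}{1+t}. \tag{4.1}$$
Here $\varphi_k$ is a polynomial of degree at most $d_k$, with $\varphi_k(0)=1$ and $\varphi_k'(0)=P_k(0)-1$.

On a sufficiently inconsistent system, acceptance forces $\varphi_k'(0)$ to be near $-1$. If each $\varphi_k$ were bounded by one on $[0,L^2]$, Markov's inequality would then give $d_k$ of order at least $L$. However, a run may reduce some components far more than necessary and let them grow during many cheap iterations. We therefore need an inequality that can be added over the iterations.

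We use standard properties of harmonic measure and Green functions [8, Chapter 4].

**Lemma 6** *Let $L\ge3$, and let $\omega$ be the harmonic measure of $E=[1,L^2]$, seen from the point $-1$ in the complement of $E$. Every polynomial $\varphi$ of degree at most $d$ with $\varphi(0)=1$ satisfies*
$$\int\ln|\varphi|\,d\omega\ge\ln\big(1+|\varphi'(0)|\big)-\frac{3d}L.$$

*Proof.* Let $G$ be the Green function of the complement of $E$ in the Riemann sphere. Take $\zeta\in\mathbb C\setminus E$ with $\zeta\ne-1$. The function
$$z\mapsto\ln|z-\zeta|+G(z,\zeta)-G(z,\infty)$$
is harmonic on that complement, because its singularities cancel. Its boundary values on $E$ are $\ln|t-\zeta|$. Hence
$$\int\ln|t-\zeta|\,d\omega(t)=\ln|1+\zeta|+G(-1,\zeta)-G(-1,\infty).$$
The last Green function is explicit:
$$G(-1,\infty)=2\operatorname{arsinh}\sqrt{2/(L^2-1)}\le3/L.$$

Suppose also that $\zeta\notin[1,\infty)$, and write $\zeta=1-y^2$ with $\operatorname{Re}y>0$. Comparison with the Green function of $\mathbb C\setminus[1,\infty)$ gives
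$$G(-1,\zeta)\ge\ln\left|\frac{y+\sqrt2}{y-\sqrt2}\right|.$$
Since $1+\zeta=2-y^2$, we obtain
$$\ln|1+\zeta|+G(-1,\zeta)\ge\ln|y+\sqrt2|^2\ge\ln(2+|1-\zeta|)\ge\ln(1+|\zeta|).$$
Thus $\int\ln|t-\zeta|\,d\omega\ge\ln(1+|\zeta|)-3/L$ on a dense set of $\zeta$. The integral is upper semicontinuous in $\zeta$, so the inequality holds everywhere.

Finally, write $\varphi(t)=\prod_i(1-t/\zeta_i)$. Then
$$\int\ln|\varphi|\,d\omega\ge\sum_i\ln\Big(1+\frac1{|\zeta_i|}\Big)-\frac{3d}L\ge\ln\Big(1+\sum_i\frac1{|\zeta_i|}\Big)-\frac{3d}L.$$
The lemma follows because $\varphi'(0)=-\sum_i1/\zeta_i$. □

**Theorem 2** *Let $L\ge3$, $0<\gamma<1$, $0<\sigma\le\eta/4$ and $0<\varepsilon<1/3$. On the class $\mathcal C(\sigma,L,1)$,*
$$\frac{L}{12\sigma^2}\ln\frac1{3\varepsilon}\le N_*(\varepsilon)\le\Big\lceil L\big(2+\ln\tfrac1\gamma\big)\Big\rceil\Big\lceil\frac{4\ln(1/\varepsilon)}{\eta\sigma^2}\Big\rceil. \tag{4.2}$$
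*The upper bound is attained by using the minimal residual method [7] for $Mv=r^k$ as the inner solver. This needs no knowledge of $\sigma$ or $L$.*

*Proof. Lower bound.* Put $\beta=\eta/2$, and let $\nu$ be the ceiling of the left-hand side of (4.2). Let $t_i\in[1,L^2]$ and $m_i>0$ be the nodes and weights of the $\nu$-point Gauss rule for $\omega$. This rule is exact for polynomials of degree less than $2\nu$.

Take blocks with $t=t_1,\dots,t_\nu$ and $t=\sigma^2$, all with $\theta=\pi/4$ and equal weights. Denote their vectors $g$ by $g_1,\dots,g_\nu$ and $e$, and let $e^\perp$ be the vector $g^\perp$ of the last block. Put $x^0=0$, and choose $b$ so that
$$r^0=e+z^0+r^*,\qquad z^0=\sum_i\sqrt{2\sigma^2m_i/\beta}\;g_i,\qquad r^*=\sqrt6\,e^\perp.$$
Then $\|r^0\|\le3$, and Lemma 3 applies with $\bar\alpha\le2\sigma^2$. A run that reaches accuracy $\varepsilon$ after $K$ major iterations therefore has
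$$K\ge\frac1{2\sigma^2}\ln\frac1{3\varepsilon}. \tag{4.3}$$

The component of the accepted residual in the null space of $B$ is $P_k(0)r^*$. By Lemma 3(iii), $6P_k(0)^2\le3/8$. Hence $|P_k(0)|\le1/4$ and $|\varphi_k'(0)|\ge3/4$.

Let $S=\sum_{k<K}d_k$. If $S\ge\nu$ there is nothing to prove. Otherwise $\Phi=\prod_{k<K}\varphi_k$ has degree less than $\nu$, and $z^K=\Phi(B)z^0$ by (4.1). The Gauss rule and Lemma 3 give
$$\int\Phi^2\,d\omega=\frac{\beta}{2\sigma^2}\|z^K\|^2\le1.$$
By Jensen's inequality and Lemma 6,
$$0\ge\int\ln|\Phi|\,d\omega\ge K\ln\frac74-\frac{3S}L.$$
Thus $S\ge KL/6$, and (4.3) gives the lower bound.

*Upper bound.* Let $d=\lceil L(2+\ln(1/\gamma))\rceil$ and $\xi=d/L\ge2$. With $T_d$ the Chebyshev polynomial, define
$$P(t)=\frac{T_d(1-2t/L^2)-1}{T_d(1+2/L^2)-1}.$$
Then $P(-1)=1$. For $t=L^2\sin^2\vartheta$ we have
$$|P(t)|=\frac{\sin^2(d\vartheta)}{\sinh^2(d\operatorname{arsinh}(1/L))}.$$
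For the numerator,
$$\sin^4(d\vartheta)\le\min\{1,\xi^2t\}\le(1+\xi^2)\frac t{1+t}\le e^\xi\frac t{1+t}.$$
For the denominator, $L\ge3$ and $\xi\ge2$ give
$$\sinh(d\operatorname{arsinh}(1/L))\ge\sinh(0.98\,\xi)\ge e^{\xi/2}.$$
Hence $P(t)^2\le e^{-\xi}\,t/(1+t)\le\gamma t/(1+t)$ on $[0,L^2]$. It follows that $\|P(B)r^k\|^2\le\gamma D_k$.

The minimal residual iterate of degree $d$ has a residual no larger than this, so it is accepted. The number of major iterations is bounded as in Proposition 1. □

## 5 Comparisons and Conclusions

### 5.1 Comparisons

Table 5.1 collects the bounds as $\varepsilon\to0$, under the assumptions of the corresponding statements. The implied constants depend only on $\gamma$. The first two rows are classical [2].

| Method | Worst-case number of sweeps |
|---|---|
| CGLS | $O(L\sigma^{-1}\ell)$ |
| Cimmino with equal weights and step $L^{-2}$ | $O(L^2\sigma^{-2}\ell)$ |
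| Best admissible run, equal weights | $\Theta(L\sigma^{-2}\ell)$ |
| Modified start, weights of ratio $w$ | $O(\sqrt w\,L\ln L\;\sigma^{-2}\ell)$ |
| ALACCAV, and best admissible run, $w>1$ | $\Theta(\sqrt w\,L\sigma^{-2}\ell^2)$ |

Table 5.1: Sweeps needed for accuracy $\varepsilon$, with $\ell=\ln(1/\varepsilon)$.

### 5.2 Conclusions

On inconsistent systems with small $\sigma$, the worst-case order of the incomplete projections scheme changes from $\ell$ to $\ell^2$ as soon as the weights are allowed to differ. ACCIM is then an optimal admissible inner solver, up to the factor $1+O(\sigma)$. The loss comes from combining the restart with the weights, and the modified start removes it. With equal weights, the scheme can gain a factor of order $L$ over the bound for Cimmino's method. No admissible inner solver removes the remaining factor $1/\sigma$ with respect to CGLS.

These lower bounds concern admissible runs. They do not cover methods that carry search directions from one major iteration to the next, or that change the metric as in [9]. For the unmodified ALACCIM with equal weights, our upper and lower bounds differ by a factor $\ln L$. We have not determined whether that factor is needed over a whole run.
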